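\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cA}{\mathcal A}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}

\title{Phantom Go with the Basic Ko Rule is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phantom Go is Go in which neither player sees the opponent's stones.
We consider it on $n\times n$ boards, from a position known to both players, with area scoring and the basic ko rule of Japanese rules, under which an endless game has no result.
We prove that: (i) it is undecidable whether Black can win with probability greater than $1/2$, and (ii) no algorithm approximates her optimal winning probability within an additive constant smaller than $1/4$.
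With the superko rule, the same probability is computable.
\end{abstract}

\section{Introduction}

Phantom Go is the blindfold variant of Go.
It is played at Go congresses and at the Computer Olympiad, and we use the announcements and the scoring of that tournament \cite{cazenave,golois}.
A referee keeps the true board.
The player to move either passes or \emph{tries} distinct points until one is legal.
A try on an occupied point, a suicide or a ko violation is refused without a reason, and it costs nothing.
Both players are told the locations of captured stones, but not where the opponent has played.
It will not matter whether passes are announced.
Two consecutive passes end the game.
Each player then scores his or her stones and the empty regions that touch only these stones, and White receives a fixed komi, say $7.5$.

Rulesets differ on repetition.
The \emph{superko rule} of Chinese rules forbids every repeated position.
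The \emph{basic ko rule} of Japanese rules only forbids restoring the position that stood before the opponent's last move.
Under this rule a game may last forever, and then it has no result.

An instance is a position on an $n\times n$ board, known to both players, with White to move and no ko ban in force.
Black (she) gets payoff $1$ if she wins, $0$ if White (he) wins, and a fixed $\rho\in[0,1/2]$ if there is no result.
The \emph{value} of the position is the supremum of the expected payoffs that she can guarantee with a randomized strategy.
For $\rho=0$ it is her optimal winning probability, and $\rho=1/2$ counts no result as a draw.

In this paper we show that the value is not computable under the basic ko rule.
For every $\varepsilon>0$, no algorithm can tell positions of value at most $1/2$ from positions of value at least $1-\varepsilon$.
So a two-player game that people actually play is undecidable on finite boards.

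\section{Related Work}

In 1980, Lichtenstein and Sipser \cite{ls} showed that Go is PSPACE-hard, and in 1983 Robson \cite{robson} showed that it is EXPTIME-complete with the basic ko rule.
In 2015, Saffidine, Teytaud and Yen \cite{sty} showed that hardness results for Go carry over to Phantom Go.
The resulting EXPTIME-hardness is the strongest earlier lower bound that we know for Phantom Go with the basic ko rule, and it leaves decidability open.
In 2019, Zhang \cite{zhang} adapted both classical reductions to Kill-all Go.
We take two lessons from that note.
One is to build gadgets from capturing races, because play in a large vacant area is hard to analyze.
The other, which goes back to Robson, is to provide two copies of the decisive race, so that one move cannot disable it.

Undecidability was known for abstract games with hidden information.
In 1989, Condon and Lipton \cite{cl} proved that the value of a probabilistic automaton cannot be approximated; full proofs are in \cite{mhc,rote}.
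In 2012, Auger and Teytaud \cite{at} obtained undecidability for two-player deterministic games on finite graphs with partial observation.
Hearn and Demaine \cite{hd} proved it for team games, and suggested the four-player Go variant Rengo Kriegspiel as a real game that might be undecidable.
Magic: The Gathering is undecidable \cite{magic}, but one game of it has infinitely many states.

Two standard tools appear in Section 3.
A fair coin is obtained as the sum of two bits chosen by opposing players \cite{am,cdgh}, and a cheating player is caught by random checks and restarts, as in space-bounded interactive proofs.

\section{A Request Game}

\subsection{Overview of the Reduction}

A \emph{probabilistic automaton} $\cA$ has finitely many states, an initial state $q_0$ and a set of accepting states.
On reading a letter $\sigma$ in state $q$, it tosses a fair bit $z$ and moves to a state $\delta(q,\sigma,z)$.
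Let $\val(\cA)$ be the supremum over all words of the probability of acceptance.

\begin{theorem}[Condon and Lipton \cite{cl}; see {\cite[Section 4]{rote}}]\label{cl}
Fix $\varepsilon>0$. From a two-counter machine one can compute a probabilistic automaton $\cA$ with $\val(\cA)\ge1-\varepsilon$ if the machine halts, and $\val(\cA)\le\varepsilon$ otherwise.
\end{theorem}

We first simulate $\cA$ by a game with a very simple secret.
A \emph{request game} has a finite set of \emph{boxes} and a finite directed graph without loops.
Each node $t$ has an outgoing arc and a nonempty set $I(t)$ of boxes.
Some arcs $e$ are \emph{exits}: they have no head, and they carry a set $R_e$ of boxes.
White owns a set of boxes, his \emph{hand}, which Black cannot see.
The initial node and the initial hand, of size three, are public.
A round at node $t$ has two parts.
\begin{enumerate}
\item Black requests a box $i\in I(t)$. If $i$ is not in the hand, White is \emph{caught} and the game ends. Otherwise $i$ is removed from the hand.
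\item Black chooses an arc $e$ leaving $t$. If $e$ is an exit, the game ends. Otherwise White may secretly add one box to his hand, and the next round is at the head of $e$.
\end{enumerate}

\subsection{Gadgets}

We use an idle box $0$, two parking boxes $\pi_1,\pi_2$, three disjoint pairs of marker boxes, and three \emph{banks}.
Bank $\nu\in\mathbb Z_3$ has a box $(q,z)_\nu$ for each state $q$ and bit $z$.
With the gadgets we describe the \emph{honest} strategy of White.
It keeps two boxes between rounds, and it adds box $0$ before every node with $I(t)=\{0\}$.

\textbf{Sweep gadget.}
A sweep of a set $Y$ of boxes is a path with one node for each $i\in Y$, at which only $i$ can be requested.
If White does not hold $i$, he has to add it just before that node, and his hand is unchanged afterwards.
If he holds $i$, he may add a box outside $Y$ instead, which replaces $i$.
No box outside $Y$ can leave the hand.

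\textbf{Checkpoint gadget.}
A checkpoint is a node with $I(t)=\{0\}$.
It has an \emph{old set}, a \emph{new bank}, and a family of \emph{good pairs}, each with one box from the old set and one from the new bank.
The first checkpoint has old set $\{\pi_1\}$, new bank $1$, and good pairs $\{\pi_1,(q_0,z)_1\}$.
For each $\nu$, letter $\sigma$ and bit $r$ there is a checkpoint $(\nu,\sigma,r)$ with old set bank $\nu-1$, new bank $\nu$, and good pairs
\[
\{(q,z)_{\nu-1},\ (\delta(q,\sigma,z\oplus r),z')_\nu\}\qquad\text{for all }q,z,z'.
\]
From a checkpoint with new bank $\nu$, Black can \emph{advance} with any $(\sigma,r)$, through a sweep of the old set that leads to checkpoint $(\nu+1,\sigma,r)$.
Honest White replaces his old box so as to get a good pair, with a fresh fair bit $z'$.
Each checkpoint also has an exit $e$, where $R_e$ is the union of the good pairs whose new box shows a non-accepting state.
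The old box of a good pair determines the new state, so the other good pairs are disjoint from $R_e$.

\textbf{Start gadget.}
The initial node has $I(t)=\{0\}$, and the initial hand is $\{0,\pi_1,\pi_2\}$.
A sweep of $\{\pi_2\}$ leads to the first checkpoint.
Honest White replaces $\pi_2$ by $(q_0,z)_1$ with a fresh fair bit $z$.

\textbf{Test gadget.}
A checkpoint has a test for every set $X$ of at most two boxes that is not one of its good pairs.
Choose a marker pair $\{\omega,\omega'\}$ disjoint from $X$.
The test first sweeps the boxes of the banks and $\pi_1$, omitting those in $X$.
Then comes a node with $I(t)=\{\omega,\omega'\}$.
A sweep of all boxes other than $\pi_1,\pi_2$ then leads back to the initial node.

Honest White has a box outside $X$.
He replaces his first swept box by $\omega$, and the second, if any, by $\pi_2$.
Then he adds $\omega'$, and in the last sweep he returns to the parking boxes.
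If instead White's hand is $X$, it is still $X$ after the first sweep, unless he has been caught.
He can add only one marker, so a random request catches him with probability at least $1/2$.

\begin{lemma}\label{request}
This request game has the following properties.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$, Black can ensure with probability at least $\val(\cA)-\varepsilon$ that White is caught, or that the game ends at an exit $e$ with the hand disjoint from $R_e$.
\item[(b)] Honest White begins each round with three boxes, including all of $I(t)$. For every fixed sequence of choices of Black that ends at an exit $e$, his last two boxes lie in $R_e$ with probability at least $1-\val(\cA)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (b), the bits $z\oplus r$ are independent and fair, so the new box follows $\cA$ on the letters chosen since the last test.

For (a), fix a word $w$ accepted with probability at least $\val(\cA)-\varepsilon/2$.
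At each checkpoint Black \emph{proceeds} with a small probability $\eta$: she advances with the next letter of $w$ and a fresh fair bit $r$, or exits if $w$ is finished.
Otherwise she takes a uniformly random test, requests a random marker, and begins $w$ again.
The game ends with probability one.

Call a visit to a checkpoint \emph{bad} if the hand after the request is not a good pair.
If no checkpoint has more than $J$ tests, each bad visit gets White caught with probability at least $(1-\eta)/2J$.
So the expected number of bad visits is at most $2J/(1-\eta)$.
Black ever proceeds from a bad visit with probability at most $2J\eta/(1-\eta)$, which is below $\varepsilon/2$ for small $\eta$.

Draw all her decisions to proceed or to test in advance.
They determine the first attempt that gets through $w$ and exits.
Give each advance of this attempt a coin: $z\oplus r$ if the hand is a good pair whose new box has bit $z$, and $r$ if the visit is bad or the game is already over.
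Since each $r$ is fresh, these coins are independent and fair.
They drive a run of $\cA$ on $w$ that accepts with probability at least $\val(\cA)-\varepsilon/2$.
Suppose that White is not caught and Black never proceeds from a bad visit.
An advance cannot remove the new box, so by induction the new box always shows the state of this run.
If the run accepts, the final hand is disjoint from $R_e$.
\end{proof}

\section{Complexity of Phantom Go with the Basic Ko Rule}

\subsection{Overview of the Reduction}

We now simulate a request game on the board.
A row of small kos and boxes holds the state, and a round is a \emph{script} of eleven moves by each player.
The hand is a set of white stones that Black has not seen.

The script is enforced by a ko fight for the life of a large white group, which either player can bring about.
The fight is decided by the numbers of ko threats.
Each number is the vertex cover number of a planar graph attached to the row, so we can make it any monotone function of what that graph detects.
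We choose the functions so that leaving the script loses the fight.
There is one exception.
Black can start the fight secretly in either of two places, and White has to guess which.
This is the source of the constant $1/2$.

An \emph{eye} is an empty point whose four neighbors belong to one chain.
A try at an opposing eye is refused unless it captures the chain, so such tries carry no risk.
A move is \emph{silent} if it captures nothing; a pass is silent.
The construction has a large scale parameter $\Lambda$.
The constants in $O(\cdot)$ may depend on the request game, but not on $\Lambda$.

\subsection{Gadgets}

The upper half of the board is filled with black stones and the lower half with white stones.
We call these stones the \emph{sea}.
A plane graph is drawn in each half at scale $\Theta(\Lambda)$, with wires for vertices and lakes for edges.
Every component of the sea that remains gets two eyes.

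\textbf{Wire gadget.}
A wire is a branching chain of width one, of the color opposite to the sea around it.
It has $O(\Lambda)$ stones and contains one ring of eight stones around an eye.
An \emph{ordinary} wire has no other liberty, so it can be captured at any time.
The other wires are \emph{sensors}.
Each sensor ends in one of the gadgets of Figure~\ref{row}, and the lettered points next to it are its \emph{holes}.
A sensor is \emph{dry} if all its holes hold opposing stones.
A captured sensor counts as dry from then on.

\begin{figure}[ht]
\begin{verbatim}
    ko         black box        white box          switch
               X X o X X
 X X o X X     X o o o X     X X X X o X X X     X X o X X
 X o o o X     X o a o X     X X X o o o o X     X o o o X
 X o v o X     X o b o X     X X X o v o o X     X o v o X
 ---------     ---------     ---------------     ---------
 O x u x O     O x u x O     O O O x b x x O     O x u x O
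 O x x x O     O x x x O     O x x x a c x O     O x O x O
 O O x O O     O O x O O     O x O O x x x O     O x O x O
                             O x O O O x O O
\end{verbatim}
\caption{Gadgets on the line between the two halves. \texttt{X} and \texttt{O} are the black and white seas, and \texttt{x} and \texttt{o} are black and white sensors. The dashes mark the line and are not a row of the board.}
\label{row}
\end{figure}

\textbf{Ko gadget.}
Either White holds the ko, with a stone on $u$, or Black holds it, with a stone on $v$.
The other player \emph{takes} it by capturing that stone.

\textbf{Black box gadget.}
The box is \emph{ready} when Black has a stone on $b$ and the points $a,u$ are empty.
White's try at $u$ is then refused.
Black \emph{fills} the box by a silent move at $a$.
White \emph{takes} a full box by playing at $u$, which captures two stones.
Black \emph{resets} a taken box by playing at $b$, which captures $u$.
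This is the familiar shape ``sending two, returning one''.

\textbf{White box gadget.}
The box is ready when White has a stone on $b$ and $v$ is empty.
White stones on $a$ and $c$ are \emph{hidden stones}.
The box is in the hand if it has a hidden stone, and it is full if it has two.
Black takes a full box by playing at $v$, and White resets it by playing at $b$.
White box $i$ has two black sensors: $P_i$ on the left, with holes $a,b$, and $Q_i$ on the right, with holes $a,b,c$.

\textbf{Switch gadget.}
Initially Black has a stone on $v$.
White \emph{throws} the switch by capturing it at $u$.
His stone joins the sea, so the move cannot be undone.

In each of these four gadgets, a black sensor and the white sensor cannot both be dry while both are on the board, because the black stones in the holes would have no liberty.

\textbf{Lake gadget.}
A lake is a chain of the color of the sea, placed in a $\Lambda\times\Lambda$ square.
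One wire lines the top and left sides of the square, and another lines the bottom and right sides.
These linings are the \emph{shores}.
The two corner points between the shores belong to the sea, so the lake is cut off from it.
All but $O(1)$ points of each shore touch both the lake and the sea.

Inside the lake is an \emph{island}, a comb-shaped chain of the opposite color with two eyes.
Its teeth fill every second row, apart from a margin of constant width.
So the lake has $\Lambda^2/2+O(\Lambda)$ stones, and all but $O(\Lambda)$ of them touch the island.
The lake has exactly two liberties, one eye and the point $p$ of Figure~\ref{center}.

A lake is \emph{open} while neither of its wires has been captured.
A \emph{threat} is a move at the point $p$ of an open opposing lake.
It captures one stone, so it is announced, and it puts the lake in atari.
The owner can \emph{answer} by capturing one of the two wires.

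\begin{figure}[ht]
\begin{verbatim}
            L L L L L            W W W W W W W
            L L p L L            W W W W * W W
            I I * I I            W * W W d W W
            I I I I I            B f B B B B B
                                 B B B O O O O
\end{verbatim}
\caption{Left: a lake \texttt{L} and its island \texttt{I}; the star is a stone of the lake's color. Right: part of the shore between $W_j$ and $B_j$; the stars are black stones. The points $p,d,f$ are empty.}
\label{center}
\end{figure}

\textbf{Capturing race gadget.}
This gadget lies in the lower half, apart from the graph.
It has two black chains $B_1,B_2$, built like wires with one eye each, and two white chains $W_1,W_2$, built like lakes of side $\Lambda/4$.
Each $W_j$ has one shore on $B_1$ and one on $B_2$.
It has an island and an eye, but no point $p$.
Instead, its shore on $B_j$ contains the pattern of Figure~\ref{center}.
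So the liberties of $W_j$ are its eye and $d_j$, and those of $B_j$ are its eye, $d_j$ and $f_j$.
We do not count these four chains as wires or lakes.

If White plays at $d_j$, he captures a stone and $W_j$ gets a second eye.
If Black plays at $d_j$, her move is silent and puts $W_j$ in atari.
White can then take the ko at $f_j$, which puts $B_j$ in atari.
Capturing $B_j$ would free a shore of both $W_1$ and $W_2$.

\subsection{The Instance}

The row contains the following gadgets:
\begin{itemize}
\item a white box $i$ and a black box $\alpha_i$ for each box $i$ of the request game;
\item a black box $\beta_e$ for each arc $e$, and a ko $g_t$ for each node $t$;
\item four further kos $k,l,m,h$, and four switches.
\end{itemize}
The black boxes that \emph{belong to} $t$ are the $\alpha_i$ with $i\in I(t)$ and the $\beta_e$ with $e$ leaving $t$.
Initially all boxes are ready, each box of the initial hand has a stone on $a$, and the only ko that White holds is $g_t$ for the initial node $t$.

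Let $\bx$ be the set of dry black sensors and $\by$ the set of white sensors that are not dry.
Larger sets will be better for White.
Both sets show which kos White holds, and the number $s$ of thrown switches (in $\bx$ we count the left sensors).
The set $\bx$ also shows which black boxes are taken, and the number $N$ of dry sensors $P_i$.
The set $\by$ also shows the conditions
\[
L:\ \text{no white box is taken},\qquad U:\ \text{no black box is full}.
\]
Formally, all these quantities are read off the sensors.
Let $K$ be the set of kos held by White and of taken black boxes.

Table~\ref{script} is the script of a round at $t$ in which Black requests $i$ and chooses an arc $e$ with head $t'$.
If $e$ is an exit, the script stops after step 6.
We write $S_j$ for the position after step $j$, so $S_{11}$ is $S_0$ of the next round.
In step 10, White plays at the point $a$ of the box that he adds to his hand.
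His silent moves are those of steps 3 and 10.

\begin{table}[ht]
\centering
\begin{tabular}{rlllccc}
\toprule
step & White & Black & $K$ afterwards & $N$ & $L$ & $U$\\
\midrule
0 & & & $g_t$ & 3 & 1 & 1\\
1 & takes $k$ & fills $\alpha_i$ & $g_t,k$ & 3 & 1 & 0\\
2 & takes $\alpha_i$ & takes $k$ & $g_t,\alpha_i$ & 3 & 1 & 1\\
3 & fills box $i$ & takes box $i$ & $g_t,\alpha_i$ & 2 & 0 & 1\\
4 & takes $k$ & resets $\alpha_i$ & $g_t,k$ & 2 & 0 & 1\\
5 & takes $l$ & fills $\beta_e$ & $g_t,k,l$ & 2 & 0 & 0\\
6 & takes $\beta_e$ & takes $l$ & $g_t,k,\beta_e$ & 2 & 0 & 1\\
7 & takes $m$ & takes $g_t$ & $k,m,\beta_e$ & 2 & 0 & 1\\
8 & takes $h$ & takes $k$ & $m,h,\beta_e$ & 2 & 0 & 1\\
9 & resets box $i$ & takes $m$ & $h,\beta_e$ & 2 & 1 & 1\\
10 & adds a stone & takes $h$ & $\beta_e$ & 3 & 1 & 1\\
11 & takes $g_{t'}$ & resets $\beta_e$ & $g_{t'}$ & 3 & 1 & 1\\
\bottomrule
\end{tabular}
\caption{The script of one round.}
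\label{script}
\end{table}

In formulas, the name of a ko or black box means that it is in $K$, and $P_i$ or $Q_i$ means that this sensor is dry.
A letter $g,\alpha,\beta,Q$ without an index means ``for some index''.
Let $A(\bx)$ be the disjunction of the following terms, over all indices.
\[
\begin{array}{ll}
k\wedge g_t\wedge\bigwedge_{i\in I(t)}P_i\wedge (N\ge3) & \text{step 1}\\
k\wedge\alpha\wedge (N\ge2) & \text{steps 2, 4}\\
\alpha_i\wedge Q_i\wedge (N\ge3) & \text{step 3}\\
k\wedge l\wedge g\wedge (N\ge2) & \text{steps 5, 6}\\
m\wedge\beta_e\wedge g_{\mathrm{tail}(e)}\wedge (N\ge2),\quad e\text{ not an exit} & \text{step 7}\\
m\wedge h\wedge (N\ge2) & \text{steps 8, 9}\\
h\wedge\beta\wedge (N\ge3) & \text{step 10}\\
\beta_e\wedge g_{\mathrm{head}(e)}\wedge (N\ge3) & \text{step 11}\\
k\wedge\beta_e\wedge g_{\mathrm{tail}(e)}\wedge(P_i\text{ for two boxes }i\in R_e) & e\text{ an exit}
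\end{array}
\]
Let $D_1$ say that two black boxes are taken.
Let $D_2$ say that, for some $t$, White holds $g_t$ and a black box not belonging to $t$ is taken.
Put
\begin{align*}
D(\bx)={}&D_1\vee D_2\vee(k\wedge\alpha)\vee(m\wedge g)\vee(h\wedge k)
\vee\bigl((N\ge3)\wedge(Q\vee h\vee(g\wedge\beta))\bigr),\\
A'(\by)={}&U\wedge(k\vee L),\\
E'(\by)={}&U\wedge(k\vee L\vee g),\\
D'(\by)={}&U\wedge\bigl(l\vee(L\wedge k)\vee(L\wedge m)\bigr).
\end{align*}
Two facts can be read off Table~\ref{script}.
First, $A=A'=1$ after each move of honest White.
Second, in each position $S_j$,
\begin{equation}\label{quiet}
D=D'=0\quad\text{and}\quad A+E'\le1,
\end{equation}
except at an exit $e$ with two boxes of $R_e$ in the hand.
Indeed, $A=1$ only in $S_1,S_5,S_8$, and these are exactly the positions with $E'=0$.
Finally define
\[
F(\bx)=\begin{cases}2A&s=0,\\1+A+3D&s=1,\\5&s\ge2,\end{cases}
\qquad
F'(\by)=\begin{cases}2A'&s=0,\\1+E'+3D'&s=1,\\5&s\ge2.\end{cases}
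\]
Both functions are monotone, since $A'\le E'$.
The next lemma builds them into the two graphs.

\begin{lemma}\label{cover}
Let $\varphi$ be a monotone function from the subsets of a finite ordered set of terminals to $\{0,\dots,5\}$.
One can compute a graph drawn without crossings in a half-plane, with the terminals in order on the boundary, and a constant $C$, with the following properties.
No two terminals are adjacent, and each terminal has a neighbor of degree one.
For each set $X$ of terminals, the smallest vertex cover disjoint from $X$ has size $C+\varphi(X)$.
\end{lemma}

\begin{proof}
Attach a leaf to each of the $r$ terminals.
For $j=1,\dots,5$, add a clique with one vertex for each set $Y$ with $\varphi(Y)<j$, and join this vertex to the terminals outside $Y$.
An independent set whose terminals are exactly $X'$ can use clique $j$ if and only if $\varphi(X')<j$.
So its largest size is $r+5-\varphi(X')$, and among the sets $X'\supseteq X$ this is largest for $X'=X$.
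Taking complements gives the formula.

Draw the graph with the leaf edges uncrossed.
Subdividing an edge twice raises each of these cover numbers by one.
So we may assume that crossing edges are disjoint, avoid the terminals, and are crossed only once.
Garey, Johnson and Stockmeyer \cite[Theorem 2.7]{gjs} give a planar crossover gadget with this property: in any graph, replacing two disjoint edges by the gadget raises the vertex cover number by a fixed constant (see also \cite{geffen}).
Forbidding $X$ amounts to deleting $X$ and attaching a new leaf to each neighbor of $X$, which does not affect the crossing edges.
Hence replacing all crossings changes only $C$.
\end{proof}

In the lower half the terminals are the black sensors, and we use the function $5-F$ of the set of those that are not dry.
In the upper half the terminals are the white sensors, and we use $F'$.
Adding isolated edges lets us adjust the two constants.

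Let $T_B$ be the least number of uncaptured black wires, each ordinary or dry, that together touch every open white lake.
Define $T_W$ in the same way with the colors exchanged.
These will be the numbers of ko threats of Black and of White.
We adjust the constants so that
\begin{equation}\label{count}
T_B=C-F(\bx),\qquad T_W=C-4+F'(\by)
\end{equation}
as long as no wire has been captured.
Each captured black wire lowers the first number by zero or one, and each captured white wire does the same to the second.

It remains to balance the score.
Let $n_B$ and $n_W$ count the black and white stones in seas, lakes, islands, $W_1$ and $W_2$.
There are $Z=O(\Lambda)$ other points.
We use a square board of side $O(\Lambda)$, with enough extra sea that the construction can slide up and down.
Each step changes $n_B-n_W$ by $O(\Lambda)$, so we can arrange that
\begin{equation}\label{komi}
-O(\Lambda)\le n_B-n_W+Z-\text{komi}<0 .
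\end{equation}

\subsection{The Ko Fight}

Call a player \emph{careful} if he or she has done the following so far:
\begin{itemize}
\item never played on an own eye, in a hole of an own sensor, or at the point $p$ of an own lake;
\item never filled a hole in a gadget in which an own sensor has been captured;
\item answered every threat at once by capturing a wire.
\end{itemize}
A careful player's sensors have at least two liberties unless they are dry.
Every opposing wire on the board that is ordinary or dry has its eye as its only liberty, because no chain of the careful player next to it has been captured.
The player also knows which opposing sensors are dry, since this depends only on his or her own stones.
Every lake has an ordinary wire, so a threat can always be answered.

Both strategies below are careful.
In both, once the opponent plays on a captured shore of one of the player's lakes, the next lemma is applied within $O(1)$ moves.

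\begin{lemma}\label{secure}
Let $\Lambda$ be large, and suppose that the opponent has made $O(1)$ moves on captured shores.
A careful player who captures an opposing lake can force a win.
So can careful Black if she captures $W_1$ or $W_2$, and careful White if each of $W_1,W_2$ has two eyes or a captured shore.
\end{lemma}

\begin{proof}
The player keeps answering threats.
On the other turns the player captures a wire of each own open lake, and then connects each own lake to the sea by trying points of a captured shore.
In the last case White also connects each $W_j$ that lacks two eyes.
All this takes $O(1)$ moves, while a shore has $\Theta(\Lambda)$ points.
So the opponent can neither block the connections nor capture one of these chains.

Next, if a lake or $W_j$ has been captured, the player tries those of its points that touch the island.
The island is the player's own and has two eyes, so these stones are safe.
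The player gets at least half of these points, up to $O(1)$.
After that the player always passes.
Each further move of the opponent adds a stone that is never removed, so the game ends.

If White keeps all his $n_W$ stones, he wins by \eqref{komi}.
If he captures a lake, he gains $\Lambda^2/4-O(\Lambda)$ points and loses at most the $\Lambda^2/8$ points of $W_1$ and $W_2$, so he wins again.
In Black's cases she keeps her $n_B$ stones and gains $\Omega(\Lambda^2)$ points, which outweighs the $O(\Lambda)$ terms.
\end{proof}

\begin{lemma}\label{fight}
Suppose that Black has just played at $d_j$ and has not played at $d_{3-j}$.
Suppose that White has played at neither $d_j$ nor $f_j$, and at most once at $d_{3-j}$ or $f_{3-j}$.
If White is careful and $T_W\ge T_B$, he can force a win.
If Black is careful and $T_W<T_B$, she can force a win.
\end{lemma}

\begin{proof}
The careful player fixes a smallest set of opposing wires as in the definition of $T_B$ or $T_W$.
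On each turn the player does the first of the following that is possible.
\begin{enumerate}
\item Answer a threat by capturing a wire of the fixed set.
\item Capture an opposing lake, or $B_j$ (for White), or $W_j$ (for Black), by trying their eyes.
\item Take the ko at $f_j$.
\item Make a threat.
\end{enumerate}
Any capture of one of the chains in item 2 wins by Lemma~\ref{secure}.
If the opponent has filled a liberty of such a chain, this capture only comes sooner.

Whenever the opponent is to move, one of these chains is in atari.
It is either the opponent's chain in the race or a lake under threat.
The chain in the race can be saved only by taking the ko, since every other adjacent chain has at least two liberties.
The lake can be saved only by capturing one of its wires or the threatening stone.
A counter-threat is answered at once and leaves the atari in place.
Every other move loses, including the capture of the careful player's chain in the race while a lake is under threat.
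So we may assume that the opponent captures at most one wire for each threat of the careful player, and that this wire was ordinary or dry when the fight began.

Hence careful White finds an open lake for each of his first $T_W$ threats, while Black makes at most $T_B$ threats in all, because each one uses up a wire of his set.
The same holds with the colors exchanged.
White takes the ko first, and each later take has to be preceded by a threat of the same player.
So White needs at most $T_B$ threats, and Black needs at most $T_W+1$.
The careful player never runs out, and the fight ends after $O(1)$ moves.
\end{proof}

\subsection{The Strategy of Black}

\begin{lemma}\label{black}
For every $\varepsilon>0$, Black can win with probability at least $\val(\cA)-\varepsilon$.
\end{lemma}

\begin{proof}
Black follows the script, and chooses $i$ and $e$ as in Lemma~\ref{request}(a).
In step 10 she first tries the point $v$ of every white box.
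If the script has been followed, all these tries are refused.

Consider the set $\by$ that consists of all white sensors except those of the switches.
It has $F'=2$, so the upper graph has a cover $V$ of size $C-2$ that avoids all these sensors.
Black answers threats with wires of $V$.
Suppose that she has answered a threat, or has captured a white sensor that is not at a switch.
Then the captured wire, or the leaf of the captured sensor, can be dropped from $V$.
So from then on
\begin{equation}\label{burnt}
T_W\le C-3\quad\text{as long as no switch is thrown.}
\end{equation}

Black \emph{calls} by playing at $d_j$, where $j$ is chosen so that White has played at neither $d_j$ nor $f_j$.
She knows such a $j$, because these moves capture.
She calls in place of her next scripted move in three situations.
\begin{enumerate}
\item[(i)] White has made a threat, or his move is not announced as in the script. After an exit, this applies to every move.
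\item[(ii)] Her own scripted move is refused.
\item[(iii)] Her previous move made a capture that is not in the script.
\end{enumerate}
In all cases she first answers any threats, and calls after White's first move that is not a threat.
We show that $T_W<T_B$ at every call, unless an exit $e$ has been reached with a box of $R_e$ in the hand.

\emph{Play before the call.}
Say that White \emph{wastes} step 10 if he does not place a hidden stone in it.
If he completes a box in step 10, Black's tries capture it, unless he has wasted an earlier step on its point $v$.
In that case she can never take this box.
So whenever step 3 succeeds, box $i$ had one hidden stone and White has just added the second.
Thus the hand evolves as in the request game, and $K,L,U$ are as in Table~\ref{script}.
The number of hidden stones is at most the table's value of $N$, and it stays below this value after a wasted step.
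The true $N$ is at most the number of hidden stones, and it is smaller if a box is full.
Therefore \eqref{quiet} holds at White's turns.

An unscripted capture in (iii) removes a white sensor whose eye White has filled, or a full white box in step 10.
The position then still satisfies \eqref{quiet}.
In steps 1 and 5 it looks to the sensors like $S_1$ or $S_5$.
In step 3 its sets $\bx,\by$ are no larger than those of a position $S_2$.
In step 10 it has $K\subseteq\{h,\beta_e\}$ and $N\le2$.

So White's last turn before the call begins in a position satisfying \eqref{quiet}.
It consists of some threats and one other move, and we distinguish three cases for this move.

(1) \emph{He plays at the point $u$ of a switch.}
Then $F+F'\le2+A+E'\le3$, so $T_W<T_B$ by \eqref{count}.

(2) \emph{He captures a black wire.}
The sets $\bx,\by$ are unchanged and $F+F'\le2$.
The capture lowers $T_B$ by at most one, so $T_W<T_B$.

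(3) \emph{He makes any other move.}
Now $s=0$ and $T_B\ge C-2$, so we are done if \eqref{burnt} applies.
Otherwise it suffices to show that $A\wedge A'$ is false.
If Black has just taken a full box in step 10, then $K=\{h,\beta_e\}$ and $N\le1$, and one move cannot make $A$ true.
It remains to treat (i) without threats, and (ii).

For (i), suppose first that White takes a black box that is not full.
This needs a wasted step on its point $a$.
In $S_1,S_5$ the condition $U$ stays false.
In $S_0,S_2,S_{10}$ we have $N\le2$ and $k,m\notin K$, and in the other positions $N\le1$.
So $A\wedge A'$ is false.
Among White's other moves, only those announced as in the script can make $A\wedge A'$ true:
\begin{itemize}
\item In $S_1$ and $S_5$ he must take the full box to restore $U$.
\item In $S_8$ he needs $k$ or $L$, and the ko rule forbids $k$.
\item In $S_0$ and $S_3$ only $k$ completes a term of $A$. In $S_4$ only $l$ does, since box $i$ is empty.
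\item In $S_2$ and $S_9$ the ko rule forbids $k$ and $m$ respectively, so only a silent move can complete a term.
\item In $S_6,S_7,S_{10}$ it forbids $l,g_t,h$ respectively, so only $m,h,g_{t'}$ respectively complete a term. After an exit, $m$ completes none, and one new stone cannot supply two boxes of $R_e$.
\end{itemize}

For (ii), suppose first that step 3 is refused.
Only the term of step 3 could hold.
If $Q_i$ is dry, then White has wasted a step on the point $v$ of box $i$.
So there are at most three hidden stones, two of them in box $i$, and $N\le2$.
Any other scripted move is refused only if a wasted stone occupies its point.
This can happen only in steps 1, 5, 10 and 11, because the points of the remaining steps were vacated after the latest step 10.
In each of these four steps the waste makes $N$ too small for every term of $A$ that fits $K$.

By Lemma~\ref{fight}, each of these calls wins.
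If White is caught in the request game, or the exit has $R_e$ disjoint from his hand, then Black makes such a call.
Lemma~\ref{request}(a) finishes the proof.
\end{proof}

\subsection{The Strategy of White}

\begin{lemma}\label{white}
White can hold Black's expected payoff to at most $\max\{1/2,\val(\cA)\}$.
\end{lemma}

\begin{proof}
White follows the script with his honest strategy.
He will keep $T_W\ge T_B$ whenever Black is to move, until he \emph{closes} as described below.
After a scripted move this holds because $A=A'=1$.
Black has three kinds of moves.

\emph{Threats.}
White answers them with ordinary wires.
At the first threat of the game he selects a switch whose black sensors do not touch the threatened lake.
If only the sensors of this switch are dry, then $F=1$.
So the lower graph has a cover of size $C-1$ that contains no other sensor, and White answers with a wire of this cover.
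Consequently,
\begin{equation}\label{burnt2}
T_B\le C-2\quad\text{once the selected switch is thrown.}
\end{equation}

\emph{Silent moves.}
White tries the point $u$ of every ready or full black box.
If a try succeeds, we call the exchange a \emph{sacrifice}.
It adds a box to $K$ and restores $U$, so $T_W\ge T_B$ still holds.
Steps 2 and 6 arise in this way.
A try also succeeds if Black has filled the eye of the box's black sensor, and then it captures the sensor.
This has the same effect on $\bx$ and $\by$, so we count it as a sacrifice too.

If all tries are refused, Black's move has changed neither $\bx$ nor $\by$, and White closes.
That is, he picks $j\in\{1,2\}$ with a fair coin and tries $d_j$.
If the try is refused, Black has just played there, and he wins by Lemma~\ref{fight}.
If Black has just played at $d_{3-j}$, he may lose.
Otherwise he answers any threats and tries $d_{3-j}$ after Black's next other move.
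If this succeeds, he wins by Lemma~\ref{secure}.
If not, that move was at $d_{3-j}$, and he wins by Lemma~\ref{fight}.
So closing wins with probability at least $1/2$, and it wins surely unless Black's last move was at $d_1$ or $d_2$.

\emph{Other captures.}
We call such a move a \emph{reply}.
Consider a scripted move of White other than those of steps 2 and 6.
It is followed by some threats, the sacrifice of a set $\Gamma$ of black boxes, and a reply.
The second column of Table~\ref{replies} shows a term of $D$ or $D'$ that holds before the reply.
The other columns list all replies that lead to $D=D'=0$.
To check the table, note that the reply must destroy the displayed term.
The terms $D_1$, $D_2$, $k\wedge\alpha$ and $g\wedge\beta\wedge(N\ge3)$ then exclude every other choice of $\Gamma$.

\begin{table}[ht]
\centering
\small
\begin{tabular}{rlll}
\toprule
step & term & forward replies & backward reply\\
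\midrule
1 & $L\wedge k$ & takes $k$, with $\Gamma=\{\alpha_i\}$: $S_2$ & takes $k$: $S_0$\\
3 & $Q\wedge(N\ge3)$ & takes box $i$: $S_3$ & \\
4 & $k\wedge\alpha$ & resets $\alpha_i$: $S_4$, or $S_6$ with $\Gamma=\{\beta_e\}$ & takes $k$: $S_3$\\
5 & $l$ & takes $l$, with $\Gamma=\{\beta_e\}$: $S_6$ & takes $l$: $S_4$\\
7 & $m\wedge g$ & takes $g_t$: $S_7$ & takes $m$: $S_6$\\
8 & $h\wedge k$ & takes $k$: $S_8$ & takes $h$: $S_7$\\
9 & $L\wedge m$ & takes $m$: $S_9$ & \\
10 & $h\wedge(N\ge3)$ & takes $h$: $S_{10}$ & \\
11 & $g\wedge\beta\wedge(N\ge3)$ & resets $\beta_e$: $S_0$, or $S_2$ with $\Gamma=\{\alpha_i\}$ & takes $g_{t'}$: $S_{10}$\\
\bottomrule
\end{tabular}
\caption{The replies that lead to $D=D'=0$, and the resulting positions. The set $\Gamma$ is empty unless it is shown, and a box in $\Gamma$ belongs to the node of the resulting position.}
\label{replies}
\end{table}

(1) After a forward reply, White continues the script from the resulting position.
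The sacrificed boxes record Black's choices of $i$ and $e$.
At an exit with both of his boxes in $R_e$, we have $A=A'=1$.
He then closes, and wins surely.

(2) A backward reply retakes the ko that White has just taken, with $\Gamma$ empty.
By the ko rule, Black must have made a threat in between.
White throws the selected switch.
All the resulting positions have $E'=1$, and no white wire has been captured.
So $T_W=C-2\ge T_B$ by \eqref{burnt2}.

(3) After any other reply, $D$ or $D'$ holds, and at most one white wire has been captured.
White throws a switch whose white sensor is still on the board.
Then $F+F'\ge5$, so $T_W\ge T_B$.

After throwing a switch, White treats threats and silent moves as before.
If Black makes a second reply, he throws another switch whose white sensor is on the board; there is one, since we have four.
Now $F=F'=5$ for good, so $T_W\ge T_B$ even after a third reply.
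After such a reply he closes.

It remains to see that Black cannot profit from information about the hand.
Fix a pure strategy of Black.
Until White closes or an exit is reached, the hand affects her observations only through her tries at the points $a$ of ready white boxes.
If such a try is legal, it is a silent move that is neither a sacrifice nor at $d_1$ or $d_2$, and she surely loses.
Consider the sequence of observations in which all these tries are refused.
It does not depend on White's random bits, and the actual play either follows it or is lost for Black.

If this sequence goes on forever, her payoff is at most $\rho\le1/2$.
If it ends with White closing before an exit, her expected payoff is at most $1/2$.
If it reaches an exit $e$, it fixes all her choices in the request game.
She then loses whenever White's two boxes lie in $R_e$, so her expected payoff is at most $\val(\cA)$ by Lemma~\ref{request}(b).
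The bound for randomized strategies follows by averaging.
\end{proof}

All parts of the construction, including a sufficiently large $\Lambda$, are computable from $\cA$.
Lemmas~\ref{black} and~\ref{white} therefore give the reduction.

\begin{theorem}\label{reduction}
From a probabilistic automaton $\cA$ one can compute a position of Phantom Go whose value $\gamma$, under the basic ko rule and area scoring and for every $\rho\in[0,1/2]$, satisfies
\[
\val(\cA)\le\gamma\le\max\{1/2,\val(\cA)\}.
\]
\end{theorem}

\begin{theorem}\label{main}
Consider Phantom Go with the basic ko rule and area scoring, from a position known to both players, and fix $\rho\in[0,1/2]$.
\begin{enumerate}
\item[(a)] For every $\varepsilon\in(0,1/2)$, no algorithm distinguishes positions of value at most $1/2$ from positions of value at least $1-\varepsilon$.
\item[(b)] No algorithm approximates the value within an additive constant smaller than $1/4$.
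\item[(c)] Deciding whether Black can guarantee a winning probability greater than $1/2$ is complete for the recursively enumerable sets.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorems~\ref{cl} and~\ref{reduction} reduce the halting problem to the problem in (a).
This gives (a), (b) and the hardness in (c).
For membership in (c), suppose that some strategy of Black wins with probability greater than $1/2$ against every strategy of White.
His pure strategies form a compact space, and her probability of winning within $T$ moves is continuous on it and nondecreasing in $T$.
So for some $T$ she wins within $T$ moves with probability greater than $1/2$ against all of them.
For each $T$ this is a question about a finite zero-sum game, which linear programming decides.
\end{proof}

\section{Conclusion}

We have simulated probabilistic automata by a request game, and the request game by Phantom Go.
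It follows that Phantom Go with the basic ko rule and area scoring is undecidable, although honest play in the instances never involves more than four hidden stones.

The ko rule is essential.
Under the superko rule the length of a game is bounded in terms of $n$, so Phantom Go is a finite zero-sum game and its value is computable by linear programming.
With perfect information, the basic ko rule keeps Go in EXPTIME.
With hidden stones, it is the rule that makes the game undecidable.

Three questions remain.
Our instances contain living stones of both colors, so the proof does not cover the phantom version of Kill-all Go.
Black's gamble at $d_1$ or $d_2$ limits our gap, and we do not know whether positions of value near $0$ can be told from positions of value near $1$.
Finally, it would be interesting to use these ko fights to decide the question of Hearn and Demaine on sure wins in Rengo Kriegspiel.

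\end{document}
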